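\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Lim}{\mathcal{L}}
\newcommand{\Cov}{\mathcal{N}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Generalized join the shortest queue routing\\ with incommensurate service rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study a stable system of $K$ exponential servers with Poisson arrivals and \textit{generalized join the shortest queue} (GJSQ) routing. For two servers with rates $1$ and $s\in\Nat$, the arrival rate to the fast server, conditional on its number of jobs, is known to settle into a pattern of period $s$. We ask what replaces this pattern when the ratio of the service rates is irrational. For any $K$ and any service rates we derive the exact tail asymptotics of the equilibrium distribution. For two servers we make them explicit: the tail is that of a Jefferson--D'Hondt apportionment of a geometric number of jobs, minus an independent compound Poisson vector. For two servers with an irrational ratio of rates, the conditional arrival rates have uncountably many limit points at every load below one, and the number that can be distinguished at precision $\varepsilon$ is of exact order $\log(1/\varepsilon)$. For any $K$, if the rate of a server is not a rational linear combination of the other rates, then its limit points form a Cantor set of dimension zero for all but at most countably many loads.
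\end{abstract}

\section{Introduction}

\subsection{Motivation}

This work is motivated by an observation of Selen, Adan and Kapodistria \cite{SAK} on heterogeneous server farms. Under GJSQ routing, a job is sent to the server with the smallest index $(q_i+1)/s_i$, where $q_i$ is the number of jobs at server $i$ and $s_i$ is its service rate. Following Gupta et al.~\cite{GHSW}, they describe each server through its \textit{conditional arrival rates} $\la_i(n)$, the rate at which server $i$ receives jobs while it holds $n$ of them. For exponential job sizes these rates determine the distribution of the number of jobs at the server.

For two exponential servers with rates $1$ and $s\in\Nat$ and load $\rho$, they prove that $\la_1(n)\to\rho^{1+s}$, while $\la_2(n)$ approaches a sequence of period $s$. They find this pattern hard to explain, and they see similar patterns in a simulation of three servers with rates $1$, $2$ and $5$.

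A period of length $s$ makes sense only for integer $s$, and nothing forces the speeds of two machines to have an integer or even a rational ratio. We therefore ask: between which points do the conditional arrival rates oscillate when the service rates are, say, $1$ and $\sqrt2$? Natural guesses are a single point, because the pattern averages out, or a whole interval, because the points of ever longer periods fill one. We show that both guesses are wrong.

\subsection{Related work}

For exponential job sizes GJSQ coincides with shortest expected delay routing. The closest work is that of Selen et al.~\cite{SAKL}, who solve the two-server model with $s\in\Nat$ by the compensation approach and indicate how to treat rational $s$. The limits in \cite{SAK} are derived from this solution and involve $s+1$ roots and a linear system of size $s$. Computable bounds on the mean response time are given in \cite{LMT}.

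For ordinary join the shortest queue (JSQ) routing, exact tail asymptotics go back to Kingman \cite{Kingman}. Foley and McDonald \cite{FM} treat two servers with additional dedicated arrivals, and Kobayashi, Sakuma and Miyazawa \cite{KSM} treat any number of heterogeneous servers. All these exact results use that the routing rule is invariant under a translation of the lattice. With incommensurate service rates the GJSQ rule has no such translation. We know of no earlier exact asymptotics in that case, nor for GJSQ with more than two servers and unequal rates.

We borrow several ideas. The change of measure in Appendix~\ref{app:tail} is the one used in \cite{FM,KSM}. That the longest queue can only grow through a single state is noted for JSQ in \cite{DFT}, in connection with successive lumping \cite{KS}. For two servers, the difference of the indices is an oscillating random walk in the sense of Kemperman \cite{Kemperman}. Invariant measures of such walks were expressed through Wiener--Hopf factors by Borovkov \cite{Borovkov} and Vysotsky \cite{Vysotsky}; the latter also has a modified tie-breaking weight like our $\kappa$. Theorem~\ref{thm:two} is a version of this idea on $\Int^2$, which we prove directly using Spitzer's factorization \cite{Spitzer}. Finally, series with exponents $\fl{\theta+sj}$, known as Hecke--Mahler series, give rise to Cantor sets of dimension zero in one-dimensional dynamics \cite{BS,LN}. Our rates are quotients of such series with coefficients of both signs, and the main difficulty is to rule out cancellation.

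\subsection{Contributions}

We assume Poisson arrivals, exponential job sizes and a load $0<\rho<1$. The contributions are the following.
\begin{enumerate}
\item For any number of servers and any service rates, we obtain the tail of the equilibrium distribution and the conditional arrival rates up to an exponentially small relative error (Theorem~\ref{thm:tail}). For integer rates this proves the periodicity that was simulated in \cite{SAK} for three servers.
\item For two servers and any ratio of rates, we give an explicit formula for the limiting pattern (Theorem~\ref{thm:two}).
\item For two servers with an irrational ratio of rates, and for every load, the conditional arrival rates have uncountably many limit points. The number of intervals of length $\varepsilon$ needed to cover them is of order $\log(1/\varepsilon)$ (Theorem~\ref{thm:every}).
\item For any number of servers the limit points form a set of dimension zero. For a server whose rate is not a rational linear combination of the other rates, this is a Cantor set for all but at most countably many loads (Theorem~\ref{thm:cantor}).
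\end{enumerate}

\subsection{Outline}

Section~\ref{sec:model} describes the model. Section~\ref{sec:tail} gives the tail asymptotics and Section~\ref{sec:two} the formula for two servers. The question above is answered in Section~\ref{sec:limit}, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Model description}\label{sec:model}

\subsection{Heterogeneous servers}

There are $K\ge2$ servers with rates $s_1,\ldots,s_K\in(0,\infty)$ and total rate $\mu=\sum_js_j$. Jobs arrive in a Poisson stream of rate $\la=\rho\mu$ with $0<\rho<1$, and their sizes are independent and exponential with mean one. The servers may use processor sharing or serve in order of arrival, since both give the same Markov process for the numbers of jobs.

For $q\in\Int^K$ we call $|q|=\sum_jq_j$ the \textit{level} of $q$, and we put $\|q\|=\sum_j|q_j|$. The unit vectors are $e_j$, their sum is $\one$, and $\iota_q$ is the unit mass at $q$. Inequalities between vectors are componentwise. The constants $c,C>0$ and $\delta\in(0,1)$ may change from line to line and, unless stated otherwise, depend only on the service rates and $\rho$. We write $a\asymp b$ for $cb\le a\le Cb$.

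\subsection{Routing policy}

A \textit{GJSQ rule} $r$ assigns to each $q\in\Int^K$ a probability vector $(r_j(q))_j$ that is concentrated on the servers with the smallest index $(q_j+1)/s_j$. A job that finds state $q$ joins server $j$ with probability $r_j(q)$. Our theorems concern the \textit{standard rule}, which breaks ties uniformly at random. Other rules appear only in the proofs.

The process is irreducible on $\Nat_0^K$ and positive recurrent (see Lemma~\ref{lem:return}). We write $\pi$ for its equilibrium distribution, extended by zero to $\Int^K$, and $\pi_i$ for the marginal of server $i$.

\subsection{Arrival rates}

\begin{definition}
The \textit{conditional arrival rate} to server $i$ is
\begin{equation}\label{eq:rate}
\la_i(n)=\frac{\la}{\pi_i(n)}\sum_{q:\,q_i=n}\pi(q)r_i(q)=s_i\frac{\pi_i(n+1)}{\pi_i(n)}.
\end{equation}
\end{definition}
The second equality is the balance of flow between $\{q_i\le n\}$ and its complement. By ergodicity, \eqref{eq:rate} agrees with the time-average definition in \cite{GHSW,SAK}.

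\begin{definition}
The \textit{limit set} $\Lim_i\subset[0,\la]$ is the set of subsequential limits of $\la_i(n)$ as $n\to\infty$. The smallest number of closed intervals of length $\varepsilon$ that cover it is $\Cov_i(\varepsilon)$.
\end{definition}

\section{Limiting conditional arrival rates}\label{sec:tail}

We compare the system with one in which the servers never idle. The \textit{free chain} on $\Int^K$ has transition probabilities
\[
P(q,q+e_j)=\frac{\la r_j(q)}{\la+\mu},\qquad P(q,q-e_j)=\frac{s_j}{\la+\mu}.
\]
For $x\in\Real$ we define a \textit{corner} and a \textit{box} by
\[
\gamma(x)=(\fl{s_1x},\ldots,\fl{s_Kx}),\qquad B(x)=\{q\in\Int^K:q\le\gamma(x)\}.
\]

\begin{theorem}\label{thm:tail}
There is a unique measure $m$ on $\Int^K$ with $mP=m$, $m(|q|=0)=1$ and $m(B(x)^c)<\infty$ for all $x$. It satisfies $m(|q|=N)=\rho^N$, and its marginals satisfy $m_i(n)\asymp\rho^{\mu n/s_i}$. The constant
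\[
A=\frac1\mu\sum_q\pi(q)\rho^{-|q|}\sum_{j:\,q_j=0}s_j
\]
is positive and finite, and
\begin{equation}\label{eq:tail}
\sum_{q\notin B(x)}|\pi(q)-Am(q)|\le C\rho^{\mu x}\delta^x,\qquad x\ge0.
\end{equation}
Consequently,
\begin{equation}\label{eq:Lambda}
\la_i(n)=\La_i(n)+O(\delta^n),\qquad\text{where }\La_i(n):=s_i\frac{m_i(n+1)}{m_i(n)}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

In particular, the total number of jobs equals $N$ with probability $A\rho^N(1+O(\delta^N))$. The oscillation lies entirely in the way this total is divided over the servers.

\begin{corollary}\label{cor:integer}
If $s_1,\ldots,s_K\in\Nat$, then $\La_i(n+s_i)=\La_i(n)$ and $\prod_{n=1}^{s_i}(\La_i(n)/s_i)=\rho^\mu$.
\end{corollary}

\begin{proof}
Translation by $\mathbf s=(s_1,\ldots,s_K)$ adds one to every index and so preserves $P$. Uniqueness gives $m(q+\mathbf s)=\rho^\mu m(q)$, and hence $m_i(n+s_i)=\rho^\mu m_i(n)$.
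\end{proof}

For the rates $1,2,5$ simulated in \cite{SAK}, we find $\la_1(n)\to\rho^8$, while the limiting patterns of the other servers repeat after $2$ and $5$ steps. By rescaling time, the limit sets are finite whenever all ratios of rates are rational.

\section{An explicit formula for two servers}\label{sec:two}

Let $K=2$ and $s=s_2/s_1$. We allow $s<1$, so statements about server 1 also cover server 2. Put $Z(y)=y_1/s_1-y_2/s_2$.

Let $S^{(i)}_\ell$ be the random walk on $\Int^2$ that starts at $0$ and has step distribution
\[
\zeta_i=\frac{s_1\iota_{e_1}+s_2\iota_{e_2}+\la\iota_{-e_i}}{\la+\mu}.
\]
It records the net number of jobs that each server loses when all arrivals go to server $i$. Define
\[
\Pi_1=\sum_{\ell\ge1}\frac1\ell\,\zeta_1^{*\ell}\big|_{\{Z>0\}},\qquad
\Pi_2=\sum_{\ell\ge1}\frac1\ell\,\zeta_2^{*\ell}\big|_{\{Z<0\}},\qquad \Pi=\Pi_1+\Pi_2.
\]
These measures are supported on $\Nat_0^2$. Since $Z(S^{(1)}_\ell)$ has negative drift and $Z(S^{(2)}_\ell)$ has positive drift, Chernoff's bound shows that $\Pi$ is finite and has an exponential moment. Let $Y=(Y_1,Y_2)$ be the compound Poisson vector with L\'evy measure $\Pi$.

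Ties are handled by the constant
\[
\kappa=\frac{\omega_1}{\omega_1+\omega_2},\qquad
\omega_i=\exp\Bigl(-\sum_{\ell\ge1}\frac1\ell\,\E\bigl[\rho^{|S^{(i)}_\ell|};\,Z(S^{(i)}_\ell)=0\bigr]\Bigr).
\]
Let $\varphi(z)$ equal $1$, $\kappa$ and $0$ for $z<0$, $z=0$ and $z>0$, respectively, and put
\[
\sigma(q)=\rho^{|q|}\bigl(\varphi(Z(q+e_2))-\varphi(Z(q+e_1))\bigr).
\]
For $q\ge0$, the factor in brackets is the probability that the Jefferson--D'Hondt method \cite{BY} divides $|q|$ seats as $(q_1,q_2)$ between parties with votes $s_1$ and $s_2$, when party 1 wins a tie with probability $\kappa$. Equivalently, $\sigma$ lives on the staircase that GJSQ follows when no job ever leaves.

\begin{theorem}\label{thm:two}
For $K=2$ and any $s\in(0,\infty)$,
\begin{equation}\label{eq:decomposition}
m(q)=\frac{\E[\sigma(q+Y)]}{\E[\rho^{|Y|}]}.
\end{equation}
With $T(k)=\rho^{k+\fl{sk}}\bigl(1+\kappa(\rho^{-1}-1)1_{\{sk\in\Int\}}\bigr)$, we have
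\begin{equation}\label{eq:explicit}
\La_1(n)=s_1\frac{\E[T(n+1+Y_1)-T(n+2+Y_1)]}{\E[T(n+Y_1)-T(n+1+Y_1)]}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

So the oscillation is the rounding in the apportionment, blurred by the independent deficit $Y$. For rates $1$ and $s\in\Nat$, the staircase gives the slow server its $k$-th job when the fast server holds $sk-1$ or $sk$ jobs. These are the two residues at which a dip in $\la_2(n)$ is reported in \cite{SAK}.

For irrational $s$, let $a_j=\Prob(Y_1=j)$ and $b_j=a_j-a_{j-1}$. Then \eqref{eq:Lambda} and \eqref{eq:explicit} become
\begin{equation}\label{eq:Phi}
\la_1(n)=\Phi(sn)+O(\delta^n),\qquad
\Phi(\theta)=s_1\rho\frac{f(\theta+s)}{f(\theta)},\qquad
f(\theta)=\sum_{j\ge0}b_j\rho^{j+\fl{\theta+sj}}.
\end{equation}
The function $\Phi$ has period one. The conditional arrival rates thus sample a fixed function along an irrational rotation, and this function changes only by jumps.

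\section{The limit set}\label{sec:limit}

We now answer the question of the introduction. The first result holds at every load.

\begin{theorem}\label{thm:every}
Let $K=2$, let $s_2/s_1$ be irrational, and let $i\in\{1,2\}$ and $\rho\in(0,1)$.
\begin{enumerate}
\item The empirical distribution of $\la_i(1),\ldots,\la_i(n)$ converges weakly to a distribution on $\Lim_i$ that is not purely atomic. In particular, $\Lim_i$ is uncountable.
\item $\Cov_i(\varepsilon)\asymp\log(1/\varepsilon)$ for $0<\varepsilon\le1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:every}.
\end{proof}

No Diophantine condition on $s_2/s_1$ is needed. For the approximation of \cite{SAK}, the theorem means that no finite table of limiting rates is exact. A table of order $\log(1/\varepsilon)$ values is necessary and sufficient for asymptotic accuracy $\varepsilon$.

The second result holds for any number of servers. A \textit{Cantor set} is a non-empty compact subset of $\Real$ that contains no interval and has no isolated point.

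\begin{theorem}\label{thm:cantor}
Let $K\ge2$ and fix the service rates and a server $i$.
\begin{enumerate}
\item For every $\rho\in(0,1)$ we have $\Cov_i(\varepsilon)\le C\log^{K-1}(1/\varepsilon)$ for $0<\varepsilon\le1/2$. Hence $\Lim_i$ has box and Hausdorff dimension zero.
\item Suppose that $s_i$ is not a linear combination of $(s_j)_{j\ne i}$ with rational coefficients. Then $\Lim_i$ is a Cantor set for all $\rho\in(0,1)$ outside an at most countable set.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cantor}.
\end{proof}

For $K=2$ the condition in point 2 says that $s_2/s_1$ is irrational. For any $K$ and almost every vector of rates, it holds for all servers at once.

\section{Conclusion}\label{sec:conclusion}

We have shown that, for exponential job sizes, the finite pattern found in \cite{SAK} is an arithmetic phenomenon. It persists for any number of servers when the ratios of the rates are rational. For two servers with an irrational ratio it is replaced by an uncountable set of dimension zero.

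Some questions remain open. We do not know whether the exceptional set of loads in Theorem~\ref{thm:cantor} is empty. For two servers the limit set at an exceptional load is still uncountable, but we have not excluded isolated points. For $K\ge3$ we give no lower bound on the size of $\Lim_i$ when $s_i$ lies in the rational span of the other rates, as for the first server with rates $1,1,\sqrt2$. General job-size distributions are not treated here.

\appendix

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

The \textit{actual chain} is obtained from the free chain on $\Nat_0^K$ by replacing a step $-e_j$ at $q_j=0$ by a step $0$. It is the uniformized queueing process, so its invariant distribution is $\pi$.

\subsection{Excursions from a box}

If $q\in B(x)$ and $q\ne\gamma(x)$, then some index is at most $x$, so an arrival keeps the state in $B(x)$. Thus, under every GJSQ rule, \textit{a box can only be left from its corner}. For either chain $(X_\ell)$, let $\tau=\min\{\ell\ge1:X_\ell\in B(x)\}$.

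\begin{lemma}\label{lem:return}
Fix $\rho_1<1$. Uniformly in $\rho\in[0,\rho_1]$, the GJSQ rule, $x$ and $q$, the free chain satisfies
\[
\Prob_q(\tau>\ell)\le C^{1+\|q-\gamma(x)\|}\delta^\ell,\qquad \E_q[\tau]\le C(1+\|q-\gamma(x)\|).
\]
The same holds for the actual chain if $x\ge0$.
\end{lemma}

\begin{proof}
Let $z_j=(q_j-s_jx)^+$ and $V=\sum_jz_j^2/s_j$. An arrival increases $V$ by at most
\[
2\Bigl(\min_j\frac{q_j+1}{s_j}-x\Bigr)^+\le\frac2\mu\sum_j(z_j+1),
\]
because the minimum is at most the average with weights $s_j/\mu$. A service step at server $j$ changes $z_j^2$ by at most $1-2z_j$. For $x\ge0$ this also holds in the actual chain. Hence
\[
(\la+\mu)\,\E_q[V(X_1)-V(q)]\le-2(1-\rho)\sum_jz_j+3K.
\]
The function $\sqrt V$ has bounded increments. By concavity its drift is at most $-c$ outside a set $F=\{V\le C\}$. For small $t>0$, the function $W=e^{t\sqrt V}$ therefore satisfies $\E_q[W(X_1)]\le\delta W(q)+C1_F(q)$. So the first time $\ell\ge1$ at which the chain is in $F$ has an exponential moment bounded by $CW(q)$.

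From any state of $F$, a bounded number of service steps leads into $B(x)$, and these steps occur with probability at least $c$. A geometric number of trials gives $\Prob_q(\tau>\ell)\le CW(q)\delta^\ell$. This implies both bounds.
\end{proof}

For $q\notin B(x)$, let
\[
U_x(q)=\sum_{\ell\ge1}\Prob_{\gamma(x)}(X_\ell=q,\ \tau>\ell)
\]
for the free chain, and let $U^\circ_x$ be the same quantity for the actual chain. Both have total mass at most $C$. The two chains agree during the first $\min_j\gamma_j(x)$ steps, so
\begin{equation}\label{eq:UU}
\sum_q|U_x(q)-U_x^\circ(q)|\le C\delta^x,\qquad x\ge0.
\end{equation}

Let $m'$ be an invariant measure of the free chain with $m'(B(x)^c)<\infty$, and iterate its balance equations $k$ times on $B(x)^c$. All inflow comes from the corner, and the remainder has mass $\sum_{q\notin B(x)}m'(q)\Prob_q(\tau>k)\to0$. The same argument applies to $\pi$ when $x\ge0$. Thus
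\begin{equation}\label{eq:excursion}
m'(q)=m'(\gamma(x))U_x(q),\qquad \pi(q)=\pi(\gamma(x))U^\circ_x(q),\qquad q\notin B(x).
\end{equation}
The sets $B(x)^c$ increase to $\Int^K$ as $x\to-\infty$, which proves the uniqueness of $m$.

\subsection{Construction of $m$}

The kernel $\tilde P(q,q')=P(q,q')\rho^{|q|-|q'|}$ is stochastic. Under $\tilde P$ the level is a simple random walk with drift $\vartheta=(1-\rho)/(1+\rho)>0$. The expected number of visits to level $N$ is at most $1/\vartheta$, with equality when the initial level is at most $N$. Let $G=\sum_{\ell\ge0}\tilde P^\ell$.

Started in $B(x)$, this chain leaves $B(x)$ almost surely, and it visits $\gamma(x)$ before it does so. Hence, if $q=\gamma(x)$ or $q\notin B(x)$, the number
\[
\nu(q):=\vartheta G(p,q)
\]
is the same for all $p\in B(x)$. The boxes are nested, so this defines $\nu$ consistently on $\Int^K$. Taking $x$ very negative shows that $\nu\tilde P=\nu$ and that every level has $\nu$-mass one. Taking $p=\gamma(x)$ gives $\vartheta\le\nu(\gamma(x))\le1$.

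Put $m(q)=\rho^{|q|}\nu(q)$. Then $mP=m$, $m(|q|=N)=\rho^N$ and $m(\gamma(x))\asymp\rho^{\mu x}$. Decomposing $G(\gamma(x),q)$ at the last visit to $B(x)$ gives $m(q)=m(\gamma(x))U_x(q)$ for $q\notin B(x)$. In particular, $m(B(x)^c)<\infty$.

Take $x=(n-1)/s_i$. At most $\mu/s_i+K$ consecutive arrivals lead from $\gamma(x)$ to $\gamma(n/s_i)$, whose $i$-th coordinate is $n$. So, for every GJSQ rule,
\begin{equation}\label{eq:Ulower}
c\le U_{(n-1)/s_i}(q_i=n)\le C.
\end{equation}
It follows that $m_i(n)\asymp\rho^{\mu n/s_i}$.

\subsection{States with an idle server}

Let $p_N=\pi(|q|=N)$ and $\beta_N=\pi(|q|=N,\ \min_jq_j=0)$. By \eqref{eq:excursion} and Lemma~\ref{lem:return} with $x=0$, we have $\bar\rho:=\limsup p_N^{1/N}<1$.

Let $s_*=\min_js_j$ and $\chi=\mu/(\mu-s_*)>1$. A state of level $N\ge1$ with an idle server lies outside $B(x)$ for $x=(N-1)/(\mu-s_*)$, and $|\gamma(x)|=\chi N+O(1)$. By \eqref{eq:excursion}, $\beta_N\le Cp_{|\gamma(x)|}$, so $\limsup\beta_N^{1/N}\le\bar\rho^{\,\chi}$.

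The balance of flow between two levels gives $p_{N+1}\le\rho p_N+\beta_{N+1}$. Therefore $\bar\rho\le\max(\rho,\bar\rho^{\,\chi})$, which forces $\bar\rho\le\rho$. Since $\chi>1$, we conclude first that
\begin{equation}\label{eq:beta}
\beta_N\le C\rho^N\delta^N,
\end{equation}
and then that $p_N\le C\rho^N$. In particular, $\pi(0)\le A<\infty$.

\subsection{Comparison of $\pi$ and $m$}

Let $g(q)=\rho^{-|q|}\pi(q)$. The balance equations for $\pi$ read $g-g\tilde P=\eta$, where
\[
\eta=\sum_qg(q)\sum_{j:\,q_j=0}\frac{s_j}{\la+\mu}\,(\iota_q-\rho\,\iota_{q-e_j}).
\]
By \eqref{eq:beta}, $\eta$ is a finite signed measure of total mass $\vartheta A$, and its variation outside $B(x)$ is at most $C\delta^x$ for $x\ge0$.

The measure $g$ has bounded mass on each level and no mass on negative levels. As the level drifts to $+\infty$, we have $g\tilde P^k\to0$ pointwise. Hence $g=\eta G$, and
\[
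g(\gamma(x))=\eta(B(x))\frac{\nu(\gamma(x))}{\vartheta}+O(\delta^x)=A\nu(\gamma(x))+O(\delta^x).
\]
Together with \eqref{eq:UU} and \eqref{eq:excursion}, this proves \eqref{eq:tail}. Taking $x=(n-1)/s_i$ gives $\pi_i(n)=Am_i(n)(1+O(\delta^n))$, and \eqref{eq:Lambda} follows. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

We work in the convolution algebra of finite signed measures on $\Int^2$. The law of $Y$ is $c_0\exp(\Pi_1)*\exp(\Pi_2)$ with $c_0=e^{-\Pi(\Int^2)}$. Let $\xi_i$ be the convolution of this law with $\iota_0-\zeta_i$. Since $\sum_y\rho^{|y|}\zeta_i(y)=1$,
\begin{equation}\label{eq:zero}
\sum_y\rho^{|y|}\xi_i(y)=0.
\end{equation}
For $0<t<1$ we have $\iota_0-t\zeta_1=\exp(-\sum_\ell t^\ell\zeta_1^{*\ell}/\ell)$, and therefore
\[
(\iota_0-t\zeta_1)*\exp\Bigl(\sum_\ell\frac{t^\ell}\ell\zeta_1^{*\ell}\big|_{\{Z>0\}}\Bigr)
=\exp\Bigl(-\sum_\ell\frac{t^\ell}\ell\zeta_1^{*\ell}\big|_{\{Z\le0\}}\Bigr).
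\]
On measures supported by $\{Z\le0\}$, restriction to $\{Z=0\}$ is multiplicative. Convolve with $c_0\exp(\Pi_2)$ and let $t\uparrow1$. The left-hand side converges to $\xi_1$, and the series restricted to $\{Z=0\}$ converges by Chernoff's bound. With the symmetric argument for $\xi_2$, we obtain
\begin{equation}\label{eq:support}
\operatorname{supp}\xi_1\subset\{Z\le0\},\qquad \operatorname{supp}\xi_2\subset\{Z\ge0\},\qquad
\sum_{y:\,Z(y)=0}\rho^{|y|}\xi_i(y)=c_0\omega_i.
\end{equation}

Define $H(p)=\E[\rho^{|Y|}\varphi(Z(p+Y))]$ and
\begin{align*}
D_i(p)&=H(p)-\frac{\rho s_1H(p+e_1)+\rho s_2H(p+e_2)+\mu H(p-e_i)}{\la+\mu}\\
&=\sum_y\rho^{|y|}\xi_i(y)\varphi(Z(p+y)).
\end{align*}
By \eqref{eq:zero} and \eqref{eq:support}, $D_1(p)=0$ if $Z(p)<0$, and $D_2(p)=0$ if $Z(p)>0$. If $Z(p)=0$, then $D_1(p)=-(1-\kappa)c_0\omega_1$ and $D_2(p)=\kappa c_0\omega_2$, and these add up to zero. Thus, for all $p$,
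\[
D(p):=r_1(p-\one)D_1(p)+r_2(p-\one)D_2(p)=0.
\]

Put $\nu'(q)=H(q+e_2)-H(q+e_1)\ge0$. The terms multiplying $-\mu/(\la+\mu)$ in $D(q+e_2)$ and in $D(q+e_1)$ are, respectively,
\[
H(q)+r_1(q-e_1)\nu'(q-e_1)\qquad\text{and}\qquad H(q)-r_2(q-e_2)\nu'(q-e_2).
\]
It follows that $(\nu'-\nu'\tilde P)(q)=D(q+e_2)-D(q+e_1)=0$. So $m'(q)=\rho^{|q|}\nu'(q)=\E[\sigma(q+Y)]$ is invariant for $P$.

Along a level the definition of $\sigma$ telescopes:
\[
\sigma(|q|=N,\ q_1\ge n)=\rho^N\varphi\bigl(Z(n,N-n+1)\bigr).
\]
Hence $\sigma(|q|=N)=\rho^N$ and $\sigma(q_1\ge n)=T(n)/(1-\rho)$. Likewise $\sigma(q_2\ge n)<\infty$. As $Y\ge0$, we get $m'(B(x)^c)\le\sigma(B(x)^c)<\infty$. Moreover $m'(|q|=0)=\E[\rho^{|Y|}]$, so the uniqueness in Theorem~\ref{thm:tail} gives \eqref{eq:decomposition}. Finally, $m'(q_1\ge n)=\E[T(n+Y_1)]/(1-\rho)$ gives \eqref{eq:explicit}. \qed

\section{Proof of Theorem~\ref{thm:cantor}}\label{app:cantor}

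\subsection{Point 1}

For any GJSQ rule $r$ and $n\in\Int$, put $x=(n-1)/s_i$ and define
\[
\La_i^r(n)=s_i\frac{U_x(q_i=n+1)}{U_x(q_i=n)}.
\]
For the standard rule this is $\La_i(n)$. During an excursion, coordinate $i$ moves from $n$ to $n+1$ as often as it moves back, so $\La^r_i(n)\le\la$.

Call the function $y\mapsto r(\gamma(x)+y)$ on $\{\|y\|\le L\}$ the \textit{$L$-pattern} of $(r,n)$. It determines the law of the first $L$ steps of the excursion, seen from the corner. By Lemma~\ref{lem:return} and \eqref{eq:Ulower},
\begin{equation}\label{eq:local}
|\La_i^r(n)-\La_i^{r'}(n')|\le C\delta^L\quad\text{if $(r,n)$ and $(r',n')$ have the same $L$-pattern.}
\end{equation}

Let $\phi_j=s_jx-\gamma_j(x)\in[0,1)$, so that $\phi_i=0$. For the standard rule, the $L$-pattern is determined by the position of $(\phi_j)_{j\neq i}$ relative to the hyperplanes
\[
\frac{y_j+1-\phi_j}{s_j}=\frac{y_k+1-\phi_k}{s_k},\qquad j\ne k,\quad -L\le y_j,y_k\le L.
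\]
At most $CL$ of them meet the unit cube of $\Real^{K-1}$, and these have at most $CL^{K-1}$ faces of all dimensions. By \eqref{eq:Lambda} and \eqref{eq:local}, $\Lim_i$ is covered by $CL^{K-1}$ intervals of length $C\delta^L$. This proves point 1.

\subsection{Two limiting rules}

From now on $s_i$ is not in the rational span of the other rates, and $r$ is the standard rule. By Kronecker's theorem, $\beta\in\Real^{K-1}$ is a limit point modulo one of $(n\alpha)_{n\ge1}$ if $k\cdot\beta\in\Int$ for every integer vector $k$ with $k\cdot\alpha\in\Int$. For $\alpha=(s_j/s_i)_{j\ne i}$, our assumption says that $k\cdot\alpha\in\Int$ implies $k\cdot\alpha=0$. So every real multiple of $\alpha$ is a limit point.

Hence there are two sequences of vectors $v\in\Int^K$ with $v_i\to\infty$ and
\[
\epsilon_j:=v_j/s_j-v_i/s_i\to0,
\]
such that all $\epsilon_j$ with $j\ne i$ are positive along the first sequence and negative along the second. Passing to subsequences, $r(\cdot+v)$ converges pointwise to $r^+$ and $r^-$, respectively. The convergence is eventually constant at each state, since $r$ takes finitely many values. Translation by $v$ adds $\epsilon_j$ and a common constant to the index of server $j$. So $r^\pm$ are GJSQ rules that do not depend on $\rho$, and
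\begin{equation}\label{eq:tie}
r_i^+(-\one)=1,\qquad r_i^-(-\one)=0.
\end{equation}
Far enough along either sequence, the following hold for fixed $q$ and $n$.
\begin{enumerate}
\item[(a)] If the smallest index at $q$ is non-zero, then $r(q\pm v)=r(q)$. Indeed, two servers $j,k$ that attain it have a rational ratio of rates. So $\epsilon_j-\epsilon_k$ lies in a discrete group and eventually vanishes.
\item[(b)] If $n\ne1$, then $\gamma((n\pm v_i-1)/s_i)=\gamma((n-1)/s_i)\pm v$, because $s_j(n-1)/s_i\notin\Int$ for $j\ne i$.
\end{enumerate}
By (a), $r^+=r^-=r$ outside $\Omega=\{q\ge-\one\}$. By (b) and \eqref{eq:local}, $\La_i(n+v_i)$ converges to $\La_i^\pm(n):=\La_i^{r^\pm}(n)$. Therefore
\begin{equation}\label{eq:inL}
\La_i^+(n),\ \La_i^-(n)\in\Lim_i,\qquad n\le-2.
\end{equation}

\begin{lemma}\label{lem:differ}
For each $n\le-2$, the equation $\La_i^+(n)=\La_i^-(n)$ holds for at most countably many $\rho\in(0,1)$.
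\end{lemma}

\begin{proof}
Put $x=(n-1)/s_i$, $\gamma=\gamma(x)$ and $u=\rho/(1+\rho)$. Let $U^\pm$ be the measure $U_x$ under $r^\pm$, and let $U_k^\pm=U^\pm(q_i=k)$. Summing over paths writes $U_k^\pm$ as a power series in the two variables $u$ and $1-u$, with non-negative coefficients that do not depend on $\rho$. By Lemma~\ref{lem:return}, the series still converges when both variables are multiplied by $\delta^{-1/2}$. So $\La_i^\pm(n)$ is real analytic in $\rho\in(0,1)$, and it suffices to show that the two functions differ for small $\rho$. In the rest of the proof, constants may depend on $n$ but not on $\rho\le1/2$.

For $k\in\{n,n+1\}$ and $q_i\ge k$, define under $r^-$
\[
\psi_k(q)=\E_q\Bigl[\sum_{\ell<\tau}1_{\{(X_\ell)_i=k-1\}}\,r_i^-(X_\ell)\Bigr]\le C(1+\|q-\gamma\|).
\]
Up to time $\tau$, coordinate $i$ moves from $k$ to $k-1$ exactly once more than it moves back. So the expected number of visits to $\{q_i=k\}$ before $\tau$ is $(1+u\psi_k(q))(\la+\mu)/s_i$. The two kernels differ only in the arrival steps from $\Omega$, which is disjoint from $B(x)$. The resolvent identity and $\sum_j(r_j^+-r_j^-)=0$ give
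\begin{equation}\label{eq:resolvent}
U_k^+-U_k^-=\frac{\la+\mu}{s_i}\,u^2\sum_{q\in\Omega}U^+(q)\sum_j\bigl(r_j^+(q)-r_j^-(q)\bigr)\psi_k(q+e_j).
\end{equation}
The sum converges absolutely by Lemma~\ref{lem:return}.

Let $d$ be the difference in level between $-\one$ and $\gamma$. Since $-\one$ is the corner of a larger box, $d$ consecutive arrivals lead from $\gamma$ to $-\one$. Hence $U^+(-\one)\ge u^d$. A path of length $\ell$ from $\gamma$ to any other state of $\Omega$ contains at least $d+1$ arrivals. For $\rho\le\rho_0$, its probability is at most $(\rho/\rho_0)^{d+1}(1+\rho_0)^\ell$ times its probability at load $\rho_0$. Choose $\rho_0\le 1/2$ with $(1+\rho_0)\delta<1$, where $\delta$ comes from Lemma~\ref{lem:return} with $\rho_1=1/2$. Then the states $q\ne-\one$ contribute $O(\rho^{d+1})$ to the sum in \eqref{eq:resolvent}.

It remains to examine $q=-\one$. As $\rho\downarrow0$, the uniform bound of Lemma~\ref{lem:return} shows that $\psi_{n+1}$ converges pointwise to its value $\psi$ for the chain without arrivals. On $\{q_i=n\}$ server $i$ is never tied with another server. So $\psi(q)$ is the expected time that this chain spends in the set
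\[
\{p:\ p_i=n,\ \ p_j+1>s_j(n+1)/s_i\text{ for all }j\ne i\}.
\]
Thus $\psi$ is non-decreasing in each $q_j$ with $j\ne i$, it vanishes when such a $q_j$ is sufficiently negative, and $\psi(-\one)>0$. Waiting for the first service step at server $i$ gives $\psi(-\one+e_i)=\E[\psi(-\one-\Xi)]$, where the unbounded vector $\Xi\ge0$ counts the earlier steps at the other servers. Therefore
\[
\psi(-\one+e_i)<\psi(-\one)\le\psi(-\one+e_j),\qquad j\ne i.
\]
By \eqref{eq:tie} and \eqref{eq:resolvent}, for small $\rho$,
\[
U_{n+1}^+-U_{n+1}^-\le-c\rho^2U^+(-\one),\qquad |U_n^+-U_n^-|\le C\rho^2U^+(-\one).
\]
Since $\La_i^-(n)\le\rho\mu$, we conclude that for small $\rho$
\[
U_n^+\bigl(\La_i^+(n)-\La_i^-(n)\bigr)=s_i(U_{n+1}^+-U_{n+1}^-)-\La_i^-(n)(U_n^+-U_n^-)<0.\qedhere
\]
\end{proof}

\subsection{Point 2}

Take $\rho$ outside the union over $n\le-2$ of the exceptional sets in Lemma~\ref{lem:differ}. The set $\Lim_i$ is non-empty and compact, and by point 1 it contains no interval.

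Let $a\in\Lim_i$ and $L\ge1$. Choose $n\ge2$ so large that all states within distance $L$ of $\gamma((n-1)/s_i)$ are non-negative, and such that $|\La_i(n)-a|\le\delta^L$. Put $n'=n-v_i$, with $v$ far along the first sequence. By (a) and (b), $(r,n')$ has the same $L$-pattern as $(r,n)$. If also $n'\le-L-2$, this pattern involves no state of $\Omega$, so it is the $L$-pattern of $(r^\pm,n')$ as well.

By \eqref{eq:local}, \eqref{eq:inL} and Lemma~\ref{lem:differ}, the numbers $\La_i^+(n')$ and $\La_i^-(n')$ are two distinct points of $\Lim_i$ within distance $C\delta^L$ of $a$. As $L$ is arbitrary, $a$ is not isolated. \qed

\section{Proof of Theorem~\ref{thm:every}}\label{app:every}

By symmetry we take $i=1$, and we use the notation of \eqref{eq:Phi}. Put $\alpha=\rho^{1+s}$. The idea is to show that a positive fraction of the jumps of $\Phi$ are too large to be cancelled by much later jumps.

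\subsection{The jumps of $\Phi$}

We first show that
\begin{equation}\label{eq:a}
0<a_j\le C\delta^j,\qquad a_{j+1}\ge ca_j,\qquad j\ge0.
\end{equation}
The upper bound holds because $\Pi$ has an exponential moment. Let $c_k=k\,\Pi(y_1=k)$. To a path counted in $\Pi_1$ append a step $e_1$, and to a path counted in $\Pi_2$ append a step $e_1$ and $\lceil s\rceil$ steps $e_2$. The sign of $Z$ at the endpoint is preserved, so $c_{k+1}\ge c\,c_k$ for $k\ge1$. The compound Poisson recursion $ja_j=\sum_{k=1}^jc_ka_{j-k}$ now gives $(j+1)a_{j+1}\ge c\,ja_j$. As $a_0>0$ and $a_1=c_1a_0>0$, this proves \eqref{eq:a}.

Summation by parts gives
\[
f(\theta)=\sum_{j\ge0}a_j\bigl(\rho^{j+\fl{\theta+sj}}-\rho^{j+1+\fl{\theta+s(j+1)}}\bigr),
\]
so $f(\theta)\asymp\rho^\theta$. The function $\Phi$ is right-continuous. It is continuous except possibly at the points $\theta_j=-sj$ modulo one, $j\ge0$, where we denote its jump by $d_j$.

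Let $w_j=\rho^{-j}f(-sj)$, and let $w_j^-=w_j+(\rho^{-1}-1)b_j$ be the corresponding left limit. Both are of order $\alpha^{-j}$. Since $\Phi(\theta_j)=s_1w_{j-1}/w_j$ and $\Phi(\theta_j-)=s_1w_{j-1}^-/w_j^-$,
\begin{equation}\label{eq:jump}
d_j=s_1(\rho^{-1}-1)\frac{w_{j-1}}{w_j^-}\Bigl(\frac{b_j}{w_j}-\frac{b_{j-1}}{w_{j-1}}\Bigr).
\end{equation}
Truncating the series for $f$ in \eqref{eq:Phi} gives step functions that converge uniformly to $\Phi$. Their jumps at $\theta_j$ converge to $d_j$ and are bounded by $C\alpha^j$. By dominated convergence, for $0<h<1$,
\begin{equation}\label{eq:pure}
\Phi(\theta+h)-\Phi(\theta)=\sum_{j:\ \theta_j\in(\theta,\theta+h]\bmod1}d_j.
\end{equation}

Define $R_j=\sum_{k\ge j}\alpha^{-k}|d_k|$. By \eqref{eq:a} and \eqref{eq:jump},
\[
\alpha^{-j}|d_j|\le C(|b_j|+|b_{j-1}|)\le Ca_j.
\]
Conversely, $b_k/w_k\to0$, so telescoping \eqref{eq:jump} gives $|b_l|\le C\alpha^{-l}\sum_{k>l}|d_k|$. Hence
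\[
a_j\le\sum_{l>j}|b_l|\le CR_{j+1}.
\]
So there are $C_0>1$ and $\delta_0\in(0,1)$ with
\[
0<R_j\le C_0R_{j+1},\qquad R_j\le C\delta_0^j.
\]

Call $j$ \textit{good} if $R_{j+1}\le\sqrt{\delta_0}\,R_j$. If $g$ of the indices below $J$ are good, then $R_J\ge R_0C_0^{-g}\delta_0^{J/2}$. Comparing with the upper bound shows that
\begin{equation}\label{eq:many}
\#\{j<J:\ j\text{ is good}\}\ge cJ\qquad\text{for all large }J.
\end{equation}
For good $j$ we have $|d_j|\ge(1-\sqrt{\delta_0})\alpha^jR_j$, while $\sum_{k\ge j+L}|d_k|\le\alpha^{j+L}R_j$ for every $L\ge0$. So we can fix $L\in\Nat$ and $\delta_1\in(0,1)$ such that
\begin{equation}\label{eq:dominant}
|d_j|\ge\delta_1^{j+1}\quad\text{and}\quad\sum_{k\ge j+L}|d_k|\le\tfrac12|d_j|\qquad\text{for every good }j.
\end{equation}

\subsection{Point 1}

The sequence $(sn)$ approaches every point of the circle from both sides. So all values and left limits of $\Phi$ lie in $\Lim_1$. The function $\Phi$ is bounded and has countably many discontinuities. By Weyl's equidistribution theorem, the empirical distribution of the $\la_1(n)$ therefore converges to the law of $\Phi(\Theta)$, with $\Theta$ uniform on $[0,1)$.

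Suppose that this law is purely atomic. Then countably many level sets $F_k$ of $\Phi$ cover almost all of the circle. By continuity of translation in $L^1$ and dominated convergence,
\begin{equation}\label{eq:atomic}
\Prob\bigl(\Phi(\Theta+h)\ne\Phi(\Theta)\bigr)=\sum_k\Prob(\Theta\in F_k,\ \Theta+h\notin F_k)\to0\qquad\text{as }h\to0.
\end{equation}

Let $J$ be a large denominator of a continued fraction convergent of $s$, and let $h=1/(2J)$. By the best approximation property of convergents, the points $\theta_0,\ldots,\theta_{J-1}$ are more than $h$ apart on the circle. Take a good $j\le J-L$ and $\theta\in[\theta_j-h,\theta_j)$. The arc $(\theta,\theta+h]$ contains $\theta_j$ and no other $\theta_k$ with $k<J$. By \eqref{eq:pure} and \eqref{eq:dominant}, $\Phi(\theta+h)\ne\Phi(\theta)$.

The arcs $[\theta_j-h,\theta_j)$ are disjoint, and by \eqref{eq:many} their total length stays bounded away from zero as $J\to\infty$. This contradicts \eqref{eq:atomic}.

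\subsection{Point 2}

The upper bound is point 1 of Theorem~\ref{thm:cantor}. For the lower bound, let $J$ be any large integer. By \eqref{eq:many} we can select at least $cJ$ good indices below $J$ that are at least $L$ apart.

Cover $\Lim_1$ by intervals of length $\varepsilon_J=\delta_1^J/(4J)$, and assign each point of $\Lim_1$ to one interval that contains it. Form a multigraph whose vertices are these intervals. For each selected $j$, join the intervals assigned to $\Phi(\theta_j-)$ and $\Phi(\theta_j)$ by an edge labelled $j$.

Suppose that there is a cycle, possibly a loop or a double edge, and let $j$ be its smallest label. Following the cycle and using \eqref{eq:dominant} gives
\[
|d_j|\le\sum_{k\ge j+L}|d_k|+J\varepsilon_J\le\tfrac34|d_j|,
\]
which is impossible. So the graph is a forest and has more vertices than edges. Hence $\Cov_1(\varepsilon_J)\ge cJ$. Since $\log(1/\varepsilon_J)\asymp J$ and $\Cov_1$ is monotone, this proves the lower bound. \qed

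\end{document}
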